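# Minimax Rates up to Logarithms for Testing Treatment-Effect Homogeneity with Corrupted Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the smallest heterogeneity of a conditional mean treatment effect that remains detectable when an adversary may rewrite $k$ of $n$ records. The covariate is uniform on $[0,1]^d$ and overlap is fixed. The propensity and baseline mean have arbitrary positive Hölder exponents, and the effect has exponent at least $d/4$. Outcomes have a bounded conditional moment of order $p>1$, or are bounded. These exponents and the budget $k$ are public. The upper bound permits arbitrary replacements, while the lower bound only flips signs of outcomes.

The rate is in general slower than the clean rate plus the usual contamination bias. When $p\le2$ and effect smoothness governs the clean rate $n^{-E}$, the separation scale for $k\ge1$ is $\max\{(\sqrt k/n)^{E},(k/n)^{1-1/p}\}$. In this regime the same scale holds, up to logarithms, under Huber contamination of fraction $k/n$. Rough confounding can produce a further phase, in which outcome tails determine the influence of an altered record and confounding determines the noise that conceals it. We also find the frontier for a supplied propensity, up to logarithms, at every positive effect smoothness.

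## 1 Introduction

This paper finds how many records must be altered to hide, or to fabricate, treatment-effect heterogeneity of a given size. The null hypothesis is that the conditional mean effect $\tau$ equals an unknown constant. Separation is the standard deviation of $\tau(X)$. Before the test is run, an adversary who has seen the sample may replace $k$ of the $n$ records.

Our starting point is the source paper [S], which solves the uncorrupted problem in one dimension for moment orders $p\in(1,2]$. We keep its uniform design, overlap and mean bounds. We allow any dimension $d$, any propensity and baseline exponents $\alpha,\beta>0$, any effect exponent $\gamma\ge d/4$, and any $p\in(1,\infty]$.

The answer is a single balance. To detect heterogeneity of size $r$, divide the cube into $M\asymp r^{-d/\gamma}$ cells and estimate the effect in each with bias of order $r$. Let $\sigma$ be the standard deviation of a cell estimate, and let $J$ be the amount by which one record can move it. Section 4 gives both as explicit functions of $n$ and $r$. Up to logarithmic factors in $r$, detection is possible exactly when

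$$
Mr^2\ \gtrsim\ \sqrt M\,\sigma^2+kJ\max\{r,J,\sigma\}
\tag{1}
$$

and the adversary cannot erase a single localized bump (Theorem 1). The last requirement matters only for $p>2$. Three consequences follow within this model.

1. **The clean rate can fail after very few errors.** Suppose $p\le2$ and effect smoothness governs the clean rate. Adding the usual bias $(k/n)^{1-1/p}$ to that rate would suggest that polynomially many errors are harmless. In fact $k$ errors reduce the effective sample size to at most $n/\sqrt k$.
2. **Moments beyond the second matter.** The source paper shows that finite-variance and bounded outcomes have the same clean rate. In the regime just described, they separate polynomially for $k\asymp n^x$ with any $x\in(0,1)$.
3. **Tails and confounding interact.** The influence $J$ can come from outcome tails while the noise $\sigma$ comes from correcting for rough confounding. Their product in (1) is unavoidable.

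The attaining test caps local occupancy, clips cell scores, and combines a quadratic statistic with thresholded sums. The converse splits the effect between two groups of outcomes, whose contributions cancel under the null and add under the alternative. We represent the dependent records as a randomization of independent noisy bits, and then couple the bits. This one construction gives every term of (1).

Section 2 discusses related work and Section 3 gives the model. Section 4 states the rates and Section 5 the test. Section 6 treats a supplied propensity and Huber contamination, and Section 7 discusses scope. The appendices contain the proofs.

## 2 Related work

The closest work is [S]. For $d=1$, $\alpha,\beta\le1$, $1/4\le\gamma\le1$, $p\le2$ and $k=0$, it determines the critical radius up to constants. We take several ideas from it: resolution-specific outcome clipping, the cross-block quadratic statistic, profiling over the common effect, rare outcome marks, and overlapping frames with a singleton correction. Homogeneity tests of this kind go back to Crump et al. [2008]. The projection corrections come from the higher-order theory of Robins et al. [2008] and Kennedy et al. [2024]. Liu and Neykov [2026] and Hou and Li [2026] give recent estimation rates for uncorrupted samples.

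Robust estimation rates often equal a clean rate plus a modulus of continuity [Chen et al., 2016]. Testing is known to behave differently. Acharya et al. [2021] obtain rates for testing discrete distributions under manipulation, using statistics of low sensitivity and couplings in Hamming distance. We use both principles, and the corruption terms of (1) have counterparts in their work when one source determines both $J$ and $\sigma$. Canonne et al. [2023] treat Gaussian mean testing and separate adaptive from oblivious adversaries. Canonne et al. [2022] and Kania et al. [2025] study the related problem of tolerant testing. Our problem adds rough confounding and an unknown outcome law restricted only by a moment bound.

In causal inference, Broderick et al. [2020] and Kim [2026] assess the sensitivity of given analyses to a few records. Čížek and Čížková [2026] study breakdown points of double machine learning. Our lower bounds apply to all tests. The Huber lower bound uses moment matching for Poisson mixtures, as in Wu and Yang [2016].

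## 3 Setup and assumptions

Constants may depend on the public tuple $(d,p,\alpha,\beta,\gamma)$, but not on $n$ or $k$. The relations $\lesssim$ and $\asymp$ suppress such constants. All theorems assume $n\ge n_0$, where $n_0$ is one such constant.

### 3.1 Records and primitive restrictions

A record is $(X,A,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write

$$
e(x)=P(A=1\mid X=x),\qquad E[Y\mid X=x,A=a]=m_0(x)+a\tau(x).
$$

The ball $\mathcal H^s$ contains the functions whose derivatives through order $\lceil s\rceil-1$ are bounded by $20$, and whose top derivatives are Hölder of order $s-\lceil s\rceil+1$ with constant $20$.

**Assumption 1 (Design and overlap).** $X$ is uniform and $1/4\le e\le3/4$.

**Assumption 2 (Smoothness and mean bounds).** For $\alpha,\beta,\gamma>0$, we have $e\in\mathcal H^\alpha$, $m_0\in\mathcal H^\beta$ and $\tau\in\mathcal H^\gamma$. Also $\|m_0\|_\infty,\|\tau\|_\infty\le1/2$.

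**Assumption 3 (Outcome envelope).** If $1<p<\infty$, then $E[|Y|^p\mid X,A]\le10$. If $p=\infty$, then $|Y|\le1$.

Let $\mathcal M$ be the class of laws satisfying Assumptions 1–3, and put $\Delta(P)=\inf_c\|\tau-c\|_2$. The null is $\Delta(P)=0$.

### 3.2 The corrupted experiment

Let $D$ be a sample of $n$ independent records from $P$. For an integer $0\le k\le n$, let $\mathcal N_k(D)$ be the set of datasets that differ from $D$ in at most $k$ records.

**Definition 1 (Critical radius).** The two errors of a randomized test $\phi$ at separation $r$ are

$$
\sup_{P\in\mathcal M:\,\Delta(P)=0}E_P\sup_{D'\in\mathcal N_k(D)}\phi(D'),
\qquad
\sup_{P\in\mathcal M:\,\Delta(P)\ge r}E_P\sup_{D'\in\mathcal N_k(D)}\{1-\phi(D')\}.
$$

The radius $r^*_{n,k}$ is the infimum of the $r$ for which some test has both errors at most $1/10$. The radius $r^{*,e}_{n,k}$ is defined in the same way for tests that also receive $e$.

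Empty suprema equal zero, and expectations are outer expectations where necessary. The adversary may see the test's random seed.

## 4 Separation rates and the cost of corrupted records

Put $S=\alpha+\beta$ and $\nu=d/\gamma$. With $\theta=0$ when $p=\infty$, define

$$
\theta=\frac1{p-1},\qquad t=(\theta-1)_+,\qquad q=\frac1{1+\theta},\qquad
\omega=\frac{2d+2\gamma(1+\theta)}{d+2\gamma},
$$

$$
u_1=\theta,\qquad u_2=\frac{d+\beta\theta}{S},\qquad v_1=t,\qquad v_2=\frac{d+\beta t}{S}.
$$

Index $1$ refers to single records, and index $2$ to close pairs of records.

**Definition 2 (Tolerance function and separation scale).** For $0<r\le1$ and $i\in\{1,2\}$, let

$$
U_i(r)=n^{-i}r^{-u_i},\qquad V_i(r)=n^{-i}r^{-v_i},\qquad E_i=\frac{i}{2+v_i+\nu/2}.
$$

Put $U=\max_iU_i$, $V=\max_iV_i$ and $r_0=\max_in^{-E_i}$. Define

$$
k_n(r)=\min\left\{\frac{r}{U(r)},\ \frac{r^{2+\nu}}{U(r)^2},\ \frac{r^{2+\nu/2}}{U(r)\sqrt{V(r)}},\ nr^\omega\right\},
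\tag{2}
$$

$$
\rho_{n,k}=\min\{r\in[r_0,1]:k_n(r)\ge k\}.
$$

The function $k_n$ is continuous and strictly increasing, and $k_n(1)=n$. The quantities in (1) are $J=MU$ and $\sigma^2=MV$. On the domain of [S], our $E_1,E_2$ are its exponents $E_0,E_4$.

**Theorem 1 (Corruption frontier).** Let $d\ge1$, $\alpha,\beta>0$, $\gamma\ge d/4$ and $1<p\le\infty$. Under Assumptions 1–3, for every $0\le k\le n$,

$$
c\,\rho_{n,k}\ \le\ r^*_{n,k}\ \le\ (\log n)^{C}\rho_{n,k}.
$$

The lower bound remains valid if the adversary may only flip the signs of $k$ outcomes.

Solving (2) shows that $\rho_{n,k}$ is the largest entry of the following table, over $i,j\in\{1,2\}$.

| Mechanism | Term |
|---|---|
| Sampling noise | $n^{-E_i}$ |
| Shifting every cell mean | $(k/n^i)^{1/(1+u_i)}$ |
| Creating rare coincidences within cells | $(k/n^{2i})^{1/(2+2u_i+\nu)}$ |
| Aligning records with existing noise | $(k/n^{i+j/2})^{1/(2+u_i+v_j/2+\nu/2)}$ |
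| Erasing one localized bump | $(k/n)^{1/\omega}$ |

The next result gives the number of errors that the clean scale withstands.

**Corollary 1 (Tolerance of the clean scale).** In the setting of Theorem 1, put $k^\circ=k_n(r_0)$, so that $\rho_{n,k}=r_0$ exactly when $k\le k^\circ$.

(a) If $p\le2$ and $E_1\le E_2$, then $k^\circ=1$, and for $k\ge1$,

$$
\rho_{n,k}=\max\{(\sqrt k/n)^{E_1},\ (k/n)^q\}.
\tag{3}
$$

(b) In every other case, $k^\circ$ is a positive power of $n$.

(c) Let $k\asymp n^x$, where $\log_nk^\circ<x<1$. Then replacing $p$ by any larger moment order reduces $\rho_{n,k}$ by a positive power of $n$.

The lower bound in Theorem 1 has no logarithmic loss. On the domain of [S], case (a) and the clean upper bound of [S] therefore give $r^*_{n,k}/r^*_{n,0}\to\infty$ whenever $k\to\infty$, however slowly.

For $d=\gamma=1$ and $k\asymp n^x$, the scale is of order $n^{-E}$ with the following exponents.

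| $p$ | $\alpha=\beta$ | $E$ |
|---|---|---|
| $\infty$ | $1$ | $\min\{2/5,\ 3(1-x)/4\}$ |
| $2$ | $1$ | $\min\{(2-x)/5,\ (1-x)/2\}$ |
| $2$ | $3/20$ | $\min\{12/35,\ 6(2-x)/31,\ (1-x)/2\}$ |

In the last row, the middle term governs for $8/35<x<7/19$. It is the alignment term with $(i,j)=(1,2)$. The adversary alters large individual outcomes, choosing their signs to match the noise in the pair correction.

## 5 A calibrated test from the corrupted records

A *rank* is a power of $2^d$. The cubes of rank $R$ are the $R$ congruent dyadic cubes that partition $[0,1]^d$. Let $\Pi_R$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil+\lceil\gamma\rceil$ on each such cube. We use the same symbol for its kernel. Write $\ell_T$ for clipping to $[-T,T]$.

**Algorithm 1 (Capped and clipped profile test).** Set $r=\rho_{n,k}$, $m=\lceil\log n\rceil$, $n'=n/8$ and $\Lambda=(\log n)^{C_*}$, where $C_*$ is a sufficiently large constant. Let $M$ be the least rank at least $r^{-\nu}$. Let $R_0$ be the least rank at least $\max\{n,M\}$.

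1. **Blocks.** Take four disjoint groups of $\lfloor n/4\rfloor$ records, and draw four independent Poisson$(n')$ counts. Accept if a count exceeds the group size. Otherwise form each block from that many initial records of its group.

2. **Occupancy cap.** In each block and each cube of rank $R_0$, retain only the first $m^2$ records.

3. **Features.** Call the cubes $Q$ of rank $M$ *cells*. On each cell, take a basis of the polynomials of degree at most $\lceil\gamma\rceil$ that is orthonormal for $M\,dx$. Extend its elements $\varphi$ by zero.

4. **Cutoffs.** For each bias level $b\in\{r,2r,4r,\dots\}\cap(0,1]$, put $R_j=2^{jd}R_0$. Let $L\ge0$ be least with $R_L\ge b^{-d/S}$. Set $D_0=\Pi_{R_0}$ and $T_0=b^{-\theta}$. For $1\le j\le L$, set
$$
D_j=\Pi_{R_j}-\Pi_{R_{j-1}},\qquad T_j=\max\{1,(bR_j^{\alpha/d})^{-\theta}\}.
$$

5. **Scores.** For $c\in n^{-1}\mathbb Z\cap[-1/2,1/2]$, put $y_{ij}=\ell_{T_j}(Y_i)-cA_i$. With $i$ in the first block and $i'$ in the second, define
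$$
Z_\varphi(b,c)=\frac M{n'}\sum_i\varphi(X_i)A_iy_{i0}
-\frac M{n'^2}\sum_{j=0}^L\sum_{i,i'}y_{ij}D_j(X_i,X_{i'})\varphi(X_{i'})A_{i'}.
$$
Define $Z'_\varphi(b,c)$ likewise from the other two blocks.

6. **Statistics.** Put $h=r+MU(r)+\sqrt{MV(r)}$ and $H=2\Lambda h$. Compute
$$
W(c)=\frac1M\sum_\varphi\ell_H(Z_\varphi(r,c))\,\ell_H(Z'_\varphi(r,c)),
\qquad
F(b,c)=\frac1M\sum_\varphi\big(|Z_\varphi(b,c)|-2\Lambda b\big)_+.
$$

7. **Decision.** Exclude $c$ if $W(c)>\Lambda^4r^2$, or if $F(b,c)>\Lambda kU(b)$ for some level $b\ge h$. Reject if every $c$ is excluded.

The cap prevents a planted cluster from creating quadratically many pairs. The statistic $W$ detects diffuse heterogeneity. The sums $F$ detect concentrated heterogeneity, which permits a larger bias and hence a smaller outcome cutoff.

**Theorem 2 (Calibration and power).** In the setting of Theorem 1, both errors of Algorithm 1 at separation $\Lambda^6\rho_{n,k}$ are at most $n^{-2}$.

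## 6 Supplied propensity scores and random contamination

A supplied propensity makes the pair correction unnecessary. In this experiment, use only the index $i=1$ in Definition 2, and call the resulting scale $\rho^e_{n,k}$. In Algorithm 1, use these quantities and the score

$$
Z_\varphi(b,c)=\frac M{n'}\sum_i\varphi(X_i)\{A_i-e(X_i)\}y_{i0}.
\tag{4}
$$

**Theorem 3 (Supplied-propensity frontier).** Under Assumptions 1–3, for all $d\ge1$, $\alpha,\beta,\gamma>0$, $1<p\le\infty$ and $0\le k\le n$,

$$
c\,\rho^e_{n,k}\le r^{*,e}_{n,k}\le(\log n)^C\rho^e_{n,k}.
$$

Moreover, $\rho_{n,k}=\rho^e_{n,k}$ for every $k$ if and only if $E_1\le E_2$.

For $\gamma\ge d/4$, the preservation boundary of [S] therefore holds uniformly in the budget, up to logarithms.

The loss in (3) does not require an adversary who sees the sample. In Huber's model the records are independent with law $(1-\varepsilon)P+\varepsilon P'$, where $P'$ is arbitrary. Define $r^{\rm H}_{n,\varepsilon}$ as in Definition 1, taking worst cases over $P$ and $P'$.

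**Theorem 4 (Huber frontier for $p\le2$).** Under Assumptions 1–3, let $p\le2$ and $\varepsilon=k/n$, with $1\le k\le n$. Suppose either that the propensity is supplied, or that $\gamma\ge d/4$ and $E_1\le E_2$. With $\rho=\max\{(\varepsilon/n)^{E_1/2},\varepsilon^q\}$,

$$
c(\log n)^{-2}\rho\le r^{\rm H}_{n,\varepsilon}\le(\log n)^C\rho.
$$

## 7 Discussion and extensions

The tests yield a certificate for a finding of heterogeneity. Run Algorithm 1 for every $k$, and let $\hat k$ be the largest budget at which it rejects, or $-1$ if there is none. Under the null, Theorem 2 and a union bound show that, with probability at least $1-2/n$, more than $\hat k$ records have been altered. Thus $\hat k+1$ is a lower confidence bound on the number of errors needed to explain the finding away.

### 7.1 Limitations and future work

The upper bounds lose a power of $\log n$, and their constants are not tuned for practice. At $k=0$ they are weaker than those of [S] on its domain. The design is known and the exponents are public. The unknown-propensity result requires $\gamma\ge d/4$.

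The coupling behind the alignment terms depends on the observed data. We do not know whether those terms persist under Huber contamination, and we have not determined that frontier outside the range of Theorem 4.

# Appendices

## A Bias, variance, sensitivity, and attainment

This appendix covers both experiments. We write $x\preccurlyeq y$ for $x\le C(\log n)^Cy$, with $C$ independent of $C_*$.

### A.1 Relations among the scales

**Lemma 1 (Scale relations).** Let $r_0\le r\le1$.

(i) $r^{-\nu/2}V(r)\le r^2$, $\ r\ge n^{-1/2}$, $\ r^{-\nu}\le n^2$, and $k_n(r)\ge1$.

(ii) In the setting of Theorem 1, $r^{-\nu}\le n$ and $r^{-\nu-d/S}\le n^2$.

(iii) $U_2/U_1\le V_2/V_1\le r^{-d/S}/n$.

*Proof.* The first inequality restates $r\ge r_0$. It gives $n^i\ge r^{-2-v_i-\nu/2}$ for each index in use. This yields the next two inequalities. It also yields (ii), because $\nu\le4$ implies $2+\nu/2\ge\nu$.

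Since $\theta-t=\min\{\theta,1\}$,

$$
\frac{V_1}{rU_1}=r^{-(1-\theta)_+}\ge1,\qquad \frac{V_2}{rU_2}\ge r^{-\alpha/S}.
\tag{5}
$$

Hence $\chi=V(r_0)/\{r_0U(r_0)\}\ge1$. Also $1\le\omega\le2+t$, because $\omega$ is a weighted average of $2$ and $1+\theta$. At $r_0$, the four entries of (2) are

$$
\chi r_0^{-\nu/2},\qquad\chi^2,\qquad\chi r_0^{-\nu/4},\qquad nr_0^\omega\ge r_0^{-\nu/2}.
\tag{6}
$$

So $k_n(r)\ge k_n(r_0)\ge1$. Part (iii) follows from $u_2-u_1=(d-\alpha\theta)/S\le(d-\alpha t)/S=v_2-v_1\le d/S$. ∎

### A.2 The cell scores

Extend each group of clean records to an infinite independent sequence. The four blocks are then independent Poisson samples. From now on, $Z_\varphi$, $W$ and $F$ denote the quantities computed from these samples without the cap. A tilde marks a quantity computed by the algorithm from the data it receives.

We use Rosenthal's inequality in the following form [Johnson et al., 1985]. For independent centered variables $\xi_l$ and $m\ge2$,

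$$
\Big\|\sum_l\xi_l\Big\|_m\le Cm\Big\{\Big(\sum_lE\xi_l^2\Big)^{1/2}+\Big(\sum_lE|\xi_l|^m\Big)^{1/m}\Big\}.
\tag{7}
$$

For $m=\lceil\log n\rceil$ and polynomially many summands, the last term is at most $C\max_l\|\xi_l\|_m$.

**Lemma 2 (Score bounds).** Let $P\in\mathcal M$ and $a_Q=\{M\int_Q(\tau-c)^2\}^{1/2}$. The following hold for all $b,c$ in Algorithm 1.

(i) For a constant $c_1>0$, with the maximum taken over the features of $Q$,
$$
c_1a_Q-Cb\log n\le\max_\varphi|EZ_\varphi(b,c)|\le Ca_Q+Cb\log n.
$$

(ii) $\operatorname{Var}Z_\varphi\preccurlyeq MV(b)$ and $\|Z_\varphi-EZ_\varphi\|_m\preccurlyeq\sqrt{MV(b)}+MU(b)$.

(iii) For any dataset $D$ and any $D'\in\mathcal N_k(D)$,
$$
\sum_\varphi|\tilde Z_\varphi(D')-\tilde Z_\varphi(D)|\preccurlyeq kMU(b).
$$

*Proof.* For $T\ge1$, conditionally on $(X,A)$, clipping changes the mean by at most $10T^{1-p}$. It leaves a second moment at most $CT^{(2-p)_+}$. When $p=\infty$, clipping has no effect.

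First take the propensity to be unknown. Lemma 1 gives $R_0\asymp n$ and $L\lesssim\log n$. For $j\ge1$ we have $n\le R_j\lesssim b^{-d/S}$, and so $T_j\asymp(bR_j^{\alpha/d})^{-\theta}$. A power of $R_j$ is bounded by its values at the ends of this range. Since $\theta(2-p)_+=t$, it follows that

$$
R_jT_j\lesssim n^2U(b),\qquad R_jT_j^{(2-p)_+}\lesssim n^2V(b).
\tag{8}
$$

These bounds also hold for $j=0$. The features are uniformly bounded. The kernel $\Pi_R$ is bounded by $CR$ and vanishes unless its arguments share a cube of rank $R$.

*(i)* On each cube of rank $R\ge M$, the product of $\varphi$ with the Taylor polynomial of $e$ lies in the range of $\Pi_R$. Therefore $\varphi e-\Pi_R(\varphi e)$ is supported on $Q$ and bounded by $CR^{-\alpha/d}$. In particular $|D_j(\varphi e)|\lesssim R_j^{-\alpha/d}$ for $j\ge1$. Each of the $L+2$ clipping operations thus changes the mean by $O(b)$.

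Put $\psi=\varphi e-\Pi_{R_L}(\varphi e)$. Without clipping the corrections telescope, and the mean equals

$$
M\int\varphi\,e(1-e)(\tau-c)+M\int\psi\,(m_0-\Pi_{R_L}m_0)+M\int\psi\,e(\tau-c).
\tag{9}
$$

The second term is $O(R_L^{-S/d})=O(b)$, and the third is $O(n^{-\alpha/d}a_Q)$. This proves the upper bound.

Let $f$ be the projection of $\tau-c$ onto the features of $Q$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q,M\,dx)$. Then $\|\tau-c-f\|_Q\lesssim M^{-\gamma/d}\le r$. Since $e(1-e)\ge3/16$,

$$
M\int_Qf\,e(1-e)(\tau-c)\ge\tfrac3{16}\|f\|_Q^2-Cr\|f\|_Q.
$$

The vector of first terms in (9) therefore has norm at least $\frac3{16}a_Q-Cr$. Its dimension is fixed, so the lower bound follows for large $n$.

*(ii)* Write $Z_\varphi=\sum_BZ_B$, where $B$ ranges over the $R_0/M$ cubes of rank $R_0$ in $Q$. These terms are independent. For a function $g$ of a record, the Poisson moment formula and $n'|B|\le1$ give

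$$
E\Big(\sum_{X_i\in B}g(X_i,A_i,Y_i)\Big)^2\le2n'E[g^2;X\in B].
\tag{10}
$$

The single-record parts therefore contribute at most $CMT_0^{(2-p)_+}/n\lesssim MV(b)$ to $\sum_BEZ_B^2$.

For the $j$th correction, $|\sum_{i'}D_j(x,X_{i'})\varphi(X_{i'})A_{i'}|\le CR_jN(x)$, where $N(x)$ is Poisson with mean $O(n/R_j)$. This bound has second moment $O(nR_j)$. Apply (10) conditionally on the second block. By (8), the contribution of the correction is at most

$$
C\frac{M^2}{n^4}\cdot\frac nM\cdot nR_jT_j^{(2-p)_+}\lesssim MV(b).
$$

Summing the $L+2$ parts gives $\sum_BEZ_B^2\preccurlyeq MV(b)$.

By (8), we also have $|Z_B|\preccurlyeq MU(b)N_B(1+N'_B)$, where $N_B,N_B'$ are the two block counts in $B$. They are independent Poisson variables with means at most one. Hence $\|Z_B\|_m\preccurlyeq MU(b)$, and (7) completes (ii).

*(iii)* Replacing one record causes at most two deletions and two insertions among the retained records. Perform the deletions first. Each operation then affects the features of one cell and at most $m^2$ pairs at each level. By (8), it changes the sum by $\preccurlyeq MU(b)$.

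For the score (4), only the first term of (9) and one clipping error occur. Parts (ii) and (iii) need only the single-record bounds, which hold for any $R_0\ge\max\{n,M\}$. ∎

### A.3 Proof of Theorem 2

The argument also covers the supplied-propensity version, for every $\gamma>0$. Lemma 1(i) and $k\le k_n(r)$ give

$$
\sqrt M\,V(r)\lesssim r^2,\qquad MU(r)^2\lesssim r^2,\qquad kU(r)h\lesssim r^2,\qquad k\le nr^\omega.
\tag{11}
$$

**1. A good event.** Put $\mu_\varphi=E\ell_H(Z_\varphi(r,c))$ and $\|\mu\|^2=M^{-1}\sum_\varphi\mu_\varphi^2$. Let $\epsilon_\varphi,\epsilon'_\varphi$ be the two centered clipped scores. Clipping is $1$-Lipschitz, so they obey Lemma 2(ii) with constants independent of $H$. We have

$$
W(c)-\|\mu\|^2=\frac1M\sum_\varphi\{\mu_\varphi(\epsilon_\varphi+\epsilon'_\varphi)+\epsilon_\varphi\epsilon'_\varphi\}.
$$

Group the terms by cell and apply (7). With $U,V$ evaluated at $r$, (11) gives

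$$
\big\|W(c)-\|\mu\|^2\big\|_m\preccurlyeq(\sqrt V+\sqrt M\,U)\|\mu\|+\sqrt M\,V+MU^2\lesssim r\|\mu\|+r^2.
$$

A variable exceeds $\exp(C')$ times its $L^m$ norm with probability at most $n^{-C'}$. There are only polynomially many triples $(\varphi,b,c)$. The probability that a Poisson count exceeds its group size, or that the cap affects the clean data, is smaller than every power of $1/n$.

For large $C_*$, there is thus an event of probability at least $1-n^{-2}$ on which neither of these occurs and, for all $\varphi,b,c$,

$$
|Z_\varphi(b,c)-EZ_\varphi(b,c)|\le\Lambda h,\qquad|W(c)-\|\mu\|^2|\le\Lambda(r\|\mu\|+r^2).
\tag{12}
$$

On this event, Lemma 2(iii) and (11) give, for every admissible corruption,

$$
|\tilde W(c)-W(c)|\le2H\Lambda kU(r)\le\Lambda^3r^2,\qquad|\tilde F(b,c)-F(b,c)|\le\Lambda kU(b).
\tag{13}
$$

The same tail bound and Cauchy–Schwarz give $E[|Z_\varphi-EZ_\varphi|;\,|Z_\varphi-EZ_\varphi|>\Lambda h]\le r$. Since $\ell_H$ is monotone and $1$-Lipschitz, and $H=2\Lambda h$,

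$$
\min\{|EZ_\varphi(r,c)|,\Lambda h\}-r\le|\mu_\varphi|\le|EZ_\varphi(r,c)|+r.
\tag{14}
$$

**2. Size.** Under the null, choose a grid value $c$ within $1/n$ of the common effect. Lemma 2(i) gives $|EZ_\varphi(b,c)|\le\Lambda b$. Then $\|\mu\|\lesssim\Lambda r$, and (12)–(13) give $\tilde W(c)\le\Lambda^4r^2$. For $b\ge h$, (12) gives $F(b,c)=0$, so $\tilde F(b,c)\le\Lambda kU(b)$. This $c$ is not excluded.

**3. Power against diffuse alternatives.** Suppose $\Delta(P)\ge\Lambda^6r$. Fix $c$ and put $\Delta=\|\tau-c\|_2\ge\Lambda^6r$, so that $M^{-1}\sum_Qa_Q^2=\Delta^2$.

Suppose first that the cells with $a_Q\le2\Lambda^2h$ carry at least half of this sum. In each of them, Lemma 2(i) and (14) give a feature with $|\mu_\varphi|\ge a_Q/(2\Lambda)-2\Lambda r$. Hence

$$
\|\mu\|\ge\Delta/(3\Lambda)-2\Lambda r\ge\Lambda^4r.
$$

By (12)–(13), $\tilde W(c)>\Lambda^4r^2$.

**4. Power against concentrated alternatives.** Otherwise, assign each cell with $a_Q>2\Lambda^2h$ to the level $b$ with $\Lambda^2b\le a_Q<2\Lambda^2b$. This level lies in $[h,1]$. There are at most $\Lambda/8$ levels, so some level receives a fraction $w$ of all cells with $wb^2\ge\Delta^2/\Lambda^5$.

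Each of these cells has a feature with $|Z_\varphi(b,c)|\ge c_1\Lambda^2b-2\Lambda b\ge3\Lambda b$. Thus $F(b,c)\ge\Delta^2/(\Lambda^4b)$. By (13) and $\Delta\ge\Lambda^6r$, the value $c$ is excluded once we show

$$
kbU(b)\lesssim r\Delta.
\tag{15}
$$

If $u_i\ge1$, then $kbU_i(b)\le krU_i(r)\le r^2$. If $u_2<1$, then $kbU_2(b)\le1/n\le r^2$.

It remains to treat $u_1=\theta<1$. Taylor approximation on a cube of side $z\le1$ gives $\|\tau-c\|_\infty\lesssim z^\gamma+z^{-d/2}\Delta$. Hence $b\le\|\tau-c\|_\infty\lesssim\Delta^{2\gamma/(2\gamma+d)}$. Using (11) and $\omega\ge1$,

$$
kbU_1(b)=\frac kn\,b^{1-\theta}\lesssim r^\omega\Delta^{2-\omega}\le r\Delta.
$$

This proves (15). Every $c$ is therefore excluded on the good event. ∎

## B Full-record couplings and lower bounds

### B.1 The two-channel prior

Fix $r\in[r_0,1]$, and let $M$ be the least rank at least $r^{-\nu}$. We will choose a large constant $C_0$ and then a small constant $c_0$. Implicit constants below do not depend on $c_0$. Put

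$$
K=C_0\max\{n,M,r^{-d/S}\}.
$$

There are two *channels*, indexed in this appendix by $h\in\{1,2\}$. Each has an order, $1$ or $2$, and is either *heavy* or *light*. Order $2$ is allowed only in the setting of Theorem 1, and only if $r^{-d/S}\ge n$. In that case $K\asymp r^{-d/S}$ by Lemma 1(ii).

Set $b_h=r$ for order $1$ and $b_h=r^{\beta/S}$ for order $2$. Define

$$
(\pi_h,L_h,w_h)=
\begin{cases}
(b_h^{1+\theta}/2,\ b_h^{-\theta},\ 1)&\text{for a heavy channel},\\
(1/2,\ 1,\ b_h)&\text{for a light channel}.
\end{cases}
$$

In both cases $\pi_hL_hw_h=b_h/2$. Put $a=c_0r^{\alpha/S}$ if some channel has order $2$, and $a=0$ otherwise.

Fix a nonzero smooth $g:\mathbb R^d\to[0,1]$ supported in $[1/4,3/4]^d$. Let $g_Q$ be its rescaling to the cell $Q$, and put $G_Q=g_Q^2/(1-a^2g_Q^2)$. Fix a smooth $f$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}f(x-j)^2=1$, and put $f_j(x)=f(K^{1/d}x-j)$.

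Independently in each cell, draw a fair sign $\sigma_2$. Set $\sigma_1=-\sigma_2$ under the null prior and $\sigma_1=\sigma_2$ under the alternative prior. Given these signs, draw independent triples $(\lambda_j,\eta_{j1},\eta_{j2})\in\{\pm1\}^3$ with probabilities

$$
\tfrac18\{1+\lambda(\sigma_1\eta_1+\sigma_2\eta_2)/2\}.
\tag{16}
$$

On $Q$, put $\xi=ag_Q\sum_jf_j\lambda_j$.

These draws determine a record law as follows. The covariate is uniform, and the sign $s=2A-1$ has conditional mean $\xi(X)$. An independent mark $B\in\{0,1,2\}$ equals $h$ with probability $\pi_h$. The outcome is $Y=L_Bz$, where $L_0=0$ and $z$ is a sign. If $B=0$, then $z$ is fair. If $B=h$, its mean given $(X,s)$ is

$$
\kappa_h(X,s)=
\begin{cases}
c_0^2w_h\sigma_hG_Q(1+s)&\text{for order }1,\\[2pt]
c_0w_h\{-2g_Q\sum_jf_j\eta_{jh}+a\sigma_hG_Q(s-\xi)\}&\text{for order }2.
\end{cases}
\tag{17}
$$

**Lemma 3 (Legality).** For small $c_0$, every such law belongs to $\mathcal M$. Null laws have $\tau=0$, and alternative laws have $\Delta(P)\gtrsim c_0^2r$.

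*Proof.* At most $2^d$ of the $f_j$ are nonzero at any point. Thus $|\xi|,|\kappa_h|\le1/2$ for small $c_0$. For finite $p$, the conditional moment is $\sum_h\pi_hL_h^p\le1$. For $p=\infty$, we have $L_h=1$.

From (17), $\tau=c_0^2r(\sigma_1+\sigma_2)G_Q$ on $Q$. Its $\gamma$-Hölder norm is $\lesssim c_0^2rM^{\gamma/d}\lesssim c_0^2$. It vanishes on at least half of the cube, so $\Delta(P)^2\ge\|\tau\|_2^2/2$.

If both orders are $1$, then $e=1/2$ and $m_0=0$. Otherwise, the functions $g_Q$, $G_Q$, $\sum_jf_j\lambda_j$ and $\sum_jf_j\eta_{jh}$ have $l$th derivatives of order at most $K^{l/d}$, and all perturbations vanish near cell boundaries. The $\alpha$-Hölder norm of $\xi$ is then $\lesssim aK^{\alpha/d}\lesssim c_0$. Only channels of order $2$ contribute to $m_0$, whose $\beta$-Hölder norm is $\lesssim c_0r^{\beta/S}K^{\beta/d}\lesssim c_0$. ∎

### B.2 Reduction to independent bits

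Call the list $(X_i,B_i)_{i\le n}$ the *design*. Its law is the same under both priors. Join two records if they lie in the same cell and their covariates are within $2K^{-1/d}$ in the maximum norm. Distinct components of this graph use disjoint triples in (16). Their labels $(s_i,z_i)$ are therefore independent given the design and the cell signs.

A component $\mathcal C$ is *$h$-active* if it contains a record with mark $h$ and has at least as many records as the order of channel $h$. Put

$$
\delta_h=\frac{c_0w_hr}{b_h},\qquad
N_h=\begin{cases}n\pi_h&\text{for order }1,\\ n^2\pi_h/K&\text{for order }2.\end{cases}
$$

**Lemma 4 (Two bits per component).** There is a constant $C_2\ge1$, depending only on $d$, with the following property. Put $\delta_{\mathcal C,h}=\min\{1,C_2^{|\mathcal C|}\delta_h\}$ if $\mathcal C$ is $h$-active, and $\delta_{\mathcal C,h}=0$ otherwise. Given the design and the cell signs, the labels of $\mathcal C$ can be generated in two steps:

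1. Draw independent signs $\zeta_{\mathcal C,h}$ with means $\sigma_h\delta_{\mathcal C,h}$, for $h=1,2$.
2. Apply a kernel that depends on these two bits and not on the cell signs.

Under this kernel, the law of the treatments does not depend on the bits.

*Proof.* Relative to fair labels, and with $\kappa_0=0$, the component has density

$$
p_{\mathcal C}(\sigma_1,\sigma_2)=E\prod_{i\in\mathcal C}\{1+s_i\xi(X_i)\}\{1+z_i\kappa_{B_i}(X_i,s_i)\}\ \ge\ 4^{-|\mathcal C|}.
$$

Here the expectation is over the triples. Write this density as $p^0+\sigma_1p^1+\sigma_2p^2+\sigma_1\sigma_2p^{12}$.

Expand the product into monomials in the triples. Under (16), a monomial in one triple has nonzero mean only if it reduces to $1$, $\lambda\eta_1$ or $\lambda\eta_2$. The corresponding means are $1$, $\sigma_1/2$ and $\sigma_2/2$.

Every occurrence of $\lambda_j$ carries a factor $a$. Every occurrence of $\eta_{jh}$ carries a factor $w_h$, and occurs only for order $2$, where $aw_h=\delta_h$. Every explicit $\sigma_h$ in (17) carries a factor at most $\delta_h$. Thus each factor $\sigma_h$ in the expectation comes with its own factor $\delta_h$. For a constant $C_1\ge1$ depending only on $d$,

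$$
|p^h|\le C_1^{|\mathcal C|}\delta_h,\qquad|p^{12}|\le C_1^{|\mathcal C|}\delta_1\delta_2.
\tag{18}
$$

The expansion also shows that $p_{\mathcal C}$ does not depend on $\sigma_h$ if no record has mark $h$. For a singleton of order $2$, the identity $(1+s\xi)(s-\xi)=s(1-\xi^2)$ gives

$$
E[(1+s\xi)\kappa_h]=c_0w_h\,sa\sigma_h\{-g_Q^2+G_Q(1-a^2g_Q^2)\}=0.
$$

Hence $p_{\mathcal C}$ depends on $\sigma_h$ only when $\mathcal C$ is $h$-active.

Extend $p_{\mathcal C}$ to $\mathbb R^2$ by its bi-affine formula, and take $C_2=20C_1$. Given bits $\zeta_1,\zeta_2$, put $x_h=\zeta_h/\delta_{\mathcal C,h}$ if $\mathcal C$ is $h$-active, and $x_h=\zeta_h$ otherwise. In all cases $|x_h-\zeta_h|\le1/(C_2^{|\mathcal C|}\delta_h)$. By (18),

$$
|p_{\mathcal C}(x_1,x_2)-p_{\mathcal C}(\zeta_1,\zeta_2)|\le5\cdot20^{-|\mathcal C|}\le4^{-|\mathcal C|}.
$$

So $p_{\mathcal C}(x_1,x_2)\ge0$.

The $\lambda_j$ are independent and fair for every value of the cell signs. The treatment marginal is therefore the same at the four corners, and hence at every $(x_1,x_2)$. In particular $p_{\mathcal C}(x_1,x_2)$ is a probability density, and we use it as the kernel. By bi-affinity, its average over the bits is $p_{\mathcal C}(\sigma_1,\sigma_2)$. ∎

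### B.3 Counting and coupling

Put $C_3=2C_2^2$. Let $\Gamma_{Q,h}=\sum C_3^{|\mathcal C|}$, where the sum is over the $h$-active components in $Q$.

**Lemma 5 (Component counts).** For large $C_0$,

$$
E\sum_Q\Gamma_{Q,h}\lesssim N_h,\qquad E\sum_Q\Gamma_{Q,1}\Gamma_{Q,2}\lesssim N_1N_2/M.
$$

*Proof.* Fix a record and condition on its covariate. A union bound over spanning trees bounds the expected number of connected sets of size $l$ containing it by

$$
\binom n{l-1}l^{l-2}(4^d/K)^{l-1}\le(3\cdot4^dn/K)^{l-1}.
$$

Choose $C_0\ge6\cdot4^dC_3^2$. With weights up to $lC_3^{2l}$, these bounds sum to $O(1)$ over $l\ge1$, and to $O(n/K)$ over $l\ge2$. Rooting each active component at a marked record proves the first claim.

Two distinct components use disjoint sets of records, and their roots share a cell with probability $1/M$. Such pairs contribute $O(N_1N_2/M)$ to the second expectation.

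A component that is active for both channels contains both marks. These components contribute $O(n^2\pi_1\pi_2/K)$. According as zero, one or two channels have order $2$, this is $O(N_1N_2/M)$ provided that $M\lesssim K$, $M\lesssim n$ or $KM\lesssim n^2$. The first condition holds by definition, and the others hold by Lemma 1(ii). ∎

**Lemma 6 (Mixture comparison).** The null and alternative mixtures can be coupled so that they differ only in outcome signs, with an expected number of differences

$$
\lesssim N_1\delta_1\min\Big\{1,\ \frac{N_2\delta_2}{M},\ \Big(\frac{N_2\delta_2^2}{M}\Big)^{1/2}\Big\}.
\tag{19}
$$

Their total variation distance is $\lesssim(N_1\delta_1^2N_2\delta_2^2/M)^{1/2}$.

*Proof.* Use the same design for both samples and condition on it. In a cell, let $\mu_h$ be the posterior mean of the fair sign $\sigma_h$ given the channel-$h$ bits.

The quantity $E|\mu_h|$ is the total variation distance between the two conditional laws of those bits. Pinsker's inequality and subadditivity of mutual information control $E\mu_h^2$. Thus

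$$
E|\mu_h|\le\sum_{\mathcal C}\delta_{\mathcal C,h}\le\delta_h\Gamma_{Q,h},
\qquad
E\mu_h^2\le2\sum_{\mathcal C}\delta_{\mathcal C,h}^2\le2\delta_h^2\Gamma_{Q,h}.
\tag{20}
$$

The channel-2 bits have the same law under both priors, so take them equal. Given these bits, $\sigma_1$ has mean $-\mu_2$ under the null and $\mu_2$ under the alternative. Couple its two versions to differ with probability $|\mu_2|$. If they agree, use identical channel-1 bits. If they differ, couple each channel-1 bit to differ with probability $\delta_{\mathcal C,1}$.

By Lemma 4, we may draw common treatments, and then common outcomes on every component whose bits agree. The expected number of changed signs in $Q$ is at most

$$
E|\mu_2|\sum_{\mathcal C}|\mathcal C|\delta_{\mathcal C,1}
\le\delta_1\Gamma_{Q,1}\min\{1,\ \delta_2\Gamma_{Q,2},\ \delta_2\sqrt{2\Gamma_{Q,2}}\}.
$$

Now sum over cells and average over the design. Lemma 5 gives (19), where the last entry uses

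$$
E\sum_Q\Gamma_{Q,1}\sqrt{\Gamma_{Q,2}}\le\Big(E\sum_Q\Gamma_{Q,1}\Big)^{1/2}\Big(E\sum_Q\Gamma_{Q,1}\Gamma_{Q,2}\Big)^{1/2}.
$$

For the last claim, the two laws of the bits in a cell have densities $1\mp\mu_1\mu_2$ relative to the product of the channel marginals. Their squared Hellinger distance is at most $2E\mu_1^2\,E\mu_2^2$. Cells are conditionally independent. By (20), the conditional squared total variation is $\lesssim\delta_1^2\delta_2^2\sum_Q\Gamma_{Q,1}\Gamma_{Q,2}$. Data processing, Jensen's inequality and Lemma 5 finish the proof. ∎

## C Proofs of the main results

### Proof of Theorems 1 and 3

Appendix A.3 gives the upper bounds.

For the lower bounds, put $r=\rho_{n,k}$, or $r=\rho^e_{n,k}$ in the supplied experiment. It suffices to couple a null mixture with an alternative mixture at separation $\gtrsim c_0^2r$, so that with probability at least $0.9$ the samples differ by at most $k$ outcome signs. On that event the adversary can turn one sample into the other. The two errors of any test then sum to at least $0.9$.

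**1. Choice of channels.** The *influence channel* is heavy and has the order $i$ that maximizes $U_i(r)$. The *noise channel* has the order that maximizes $V_i(r)$. It is heavy if $p\le2$ and light otherwise. Ties go to order $1$. By Lemma 1(iii), order $2$ is selected only when it is allowed. In the supplied experiment all orders are $1$, so every law has $e=1/2$.

Substitution gives

$$
N\delta\lesssim c_0r/U(r)\ \text{ for the influence channel},\qquad
N\delta^2\lesssim c_0^2r^2/V(r)\ \text{ for the noise channel}.
\tag{21}
$$

**2. The case $r=r_0$.** Use the noise channel twice. By Lemma 6 and (21), the total variation distance is $\lesssim c_0^2r^2/\{\sqrt M\,V(r)\}\le c_0^2$. For small $c_0$, the samples can be made identical with probability $0.9$.

**3. The case $r>r_0$.** Now $k=k_n(r)$. Take channel 1 to be the influence channel. If the minimum in (2) is attained by its first or second entry, take channel 2 to be an influence channel as well. If it is attained by the third entry, take channel 2 to be the noise channel. By (19) and (21), the expected number of flips is $\lesssim c_0k$. For small $c_0$, Markov's inequality gives the required coupling.

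If the minimum is $nr^\omega$, put $b=r^{2\gamma/(2\gamma+d)}$ and $e=1/2$. Let $Y=b^{-\theta}z$ with probability $b^{1+\theta}/2$, and $Y=0$ otherwise. The sign $z$ is fair under the null, and has mean $c_0A\,g(X/b^{1/\gamma})$ under the alternative. Both laws lie in $\mathcal M$. The alternative has $\Delta(P)\gtrsim c_0b^{1+d/(2\gamma)}=c_0r$. Coupling record by record takes $\lesssim c_0nb^{1+\theta+d/\gamma}=c_0k$ flips on average, and Markov's inequality again applies.

**4. Comparison of the scales.** If $E_1>E_2$, the two scales differ at $k=0$. If $E_1\le E_2$, then $V_2\le V_1$ both at $r_0=n^{-E_1}$ and at $r=1$. The ratio is monotone in $r$, so $V_2\le V_1$ on $[r_0,1]$. Lemma 1(iii) gives $U_2\le U_1$ there. The two tolerance functions therefore agree on $[r_0,1]$. ∎

### Proof of Corollary 1

By (5) and the preceding step, $\chi=1$ exactly when $p\le2$ and $E_1\le E_2$. Otherwise $\chi$ is a positive power of $n$. The claims about $k^\circ$ now follow from (6).

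When $p\le2$ and only index $1$ matters, $V=rU$. The third entry of (2) is then the geometric mean of the first two. The fourth is at least the first, since $\omega\le1+\theta$. Hence $k_n(r)=\min\{nr^{1/q},n^2r^{2/E_1}\}$, which gives (3). This calculation also shows that $\rho^e_{n,k}$ equals the right side of (3) whenever $p\le2$ and $k\ge1$.

In case (c), the sampling terms in the table of Section 4 are polynomially smaller than $\rho_{n,k}$, and they do not increase with $p$. Every other term decreases polynomially when $p$ increases, because $u_i$ and $\omega$ strictly decrease, $v_j$ does not increase, and $x<1$. ∎

### Proof of Theorem 4

By the preceding proof, $\rho$ is the separation scale at budget $k$. A Huber sample is a clean sample with a Binomial$(n,\varepsilon)$ number of replacements. This number exceeds $40k$ with probability at most $1/40$. The test with budget $\min\{n,40k\}$ therefore gives the upper bound. All laws in the lower bound have $e=1/2$.

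**1. The term $\varepsilon^q$.** Use the two laws from the localized construction above, with $b=\varepsilon^q$ and with $g(X)$ in place of $g(X/b^{1/\gamma})$. Their separation is $\gtrsim c_0\varepsilon^q$, and their total variation distance is at most $\varepsilon$. The normalized maximum of their densities is an $\varepsilon$-contamination of both.

**2. Clean laws for the other term.** Put $r=(\sqrt k/n)^{E_1}$, so that $k=n^2r^{2+2\theta+\nu}$. We may assume $nr^{1+\theta+\nu}\le1$, since otherwise $r\le\varepsilon^q$. Take $M$ and $g_Q$ as in Appendix B. Put $m=\lceil\log n\rceil$, $L=r^{-\theta}$ and $\pi=c_0r^{1+\theta}/m^2$.

Control outcomes are zero. In the cell $Q$, a treated outcome equals $L$ with probability $x_Q\pi g_Q(X)$, equals $-L$ with probability $\pi g_Q(X)$, and is otherwise zero. For $x_Q\in\{0,1,2\}$, these laws lie in $\mathcal M$. If every $x_Q=1$, the law is null. If every $x_Q\in\{0,2\}$, then $\Delta(P)\gtrsim c_0r/m^2$.

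Draw a Poisson sample of mean size $2n$. Put $\lambda=n\pi\int g_Q$, so that $\lambda\le c_0/m^2$. The intensity in $Q$ is a fixed measure plus $x\Xi_++y\Xi_0$, where $(x,y)=(x_Q\lambda,(2-x_Q)\lambda)$. Here $\Xi_+$ and $\Xi_0$ are the laws with covariate density proportional to $g_Q$, treatment $1$, and outcomes $L$ and $0$ respectively. Every $(x,y)$ in the square $\mathcal S=[2\lambda,2\lambda+1]^2$ is obtained from any of the three clean values by adding intensity at most $4$.

**3. Moment matching.** On polynomials $f$ of degree at most $m$, define

$$
\mathcal Lf=\tfrac12\{f(0,2\lambda)+f(2\lambda,0)\}-f(\lambda,\lambda).
$$

Markov's polynomial inequality bounds each derivative of order $l$ on $\mathcal S$ by $(2m^2)^l\sup_{\mathcal S}|f|$. Expand $f$ at $(2\lambda,2\lambda)$. Since $\mathcal L$ vanishes on affine functions,

$$
|\mathcal Lf|\le2\sum_{l\ge2}\frac{(8\lambda m^2)^l}{l!}\sup_{\mathcal S}|f|\lesssim\lambda^2m^4\sup_{\mathcal S}|f|.
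$$

By the Hahn–Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure $\varpi_+-\varpi_-$ on $\mathcal S$. Since $\mathcal L1=0$, its two parts have a common mass $w\lesssim\lambda^2m^4$. Independently across cells, use the null and alternative priors

$$
\frac{\delta_{(\lambda,\lambda)}+\varpi_+}{1+w},\qquad
\frac{\frac12\delta_{(0,2\lambda)}+\frac12\delta_{(2\lambda,0)}+\varpi_-}{1+w},
$$

where $\delta$ denotes a point mass. These priors are supported in $[0,2]^2$ and share all moments through degree $m$.

Expand $\mathrm{Poisson}(x)\otimes\mathrm{Poisson}(y)$ in powers of $(x,y)$. The part of degree $l$ has total variation norm at most $(2x+2y)^l/l!$. The two mixtures of Poisson samples therefore have total variation distance at most $M\sum_{l>m}8^l/l!=o(1)$.

**4. Contamination budget.** In a cell drawn from $\varpi_+$, take the clean value to be $x_Q=1$. In a cell drawn from $\varpi_-$, take $x_Q=2$. The expected total added intensity is at most

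$$
4Mw\lesssim c_0^2n^2r^{2+2\theta}/M\le c_0^2k.
$$

For small $c_0$, the added intensity is at most $k$ with probability $0.99$. The normalized intensity is then an $\varepsilon$-contamination of the clean law.

With probability $1-o(1)$ the Poisson sample has at least $n$ points, and a random selection of $n$ of them is an independent sample from the normalized intensity. The two errors of any test therefore sum to at least $0.98-o(1)$ at a separation of order $r/m^2$. ∎

## References

[S] The source paper: manuscript on minimax separation rates for testing conditional mean treatment-effect homogeneity under finite outcome moments.

Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. *ICML*.

Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

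Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics* 10.

Čížek, P. and Čížková, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2008). Nonparametric tests for treatment effect heterogeneity. *Review of Economics and Statistics* 90.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Johnson, W., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Annals of Probability* 13.

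Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Kim, K. (2026). Data-poisoning audits for causal effect estimation. arXiv:2607.19692.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
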